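\documentclass[12pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\setlist[enumerate,1]{label={(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scheme}[theorem]{Scheme}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\fam}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Rbf}{\mathbf{R}}
\allowdisplaybreaks

\title{Preserving QSR-dissipativity with incomplete knowledge of the storage function}
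\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-preserving schemes for nonlinear dissipative systems usually evaluate a storage function, although this function is often not known exactly.
We determine how much has to be known about it.
Suppose that the storage function of a smooth system with at least two states lies in a given open convex family of $C^2$ functions.
We ask for one scheme, with finitely many evaluations per step, that preserves the dissipation inequality for the whole family, for bounded states and inputs and sufficiently small stepsizes.
If all members of the family are Morse functions, then explicit schemes of every order exist.
Otherwise, no consistent scheme exists.
Implicit schemes of every order exist for all strongly convex storage functions, differentiable or not.
For convex ones and at least three states, schemes with a bounded number of evaluation points are limited to order one.
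\end{abstract}

\noindent{\small\textbf{Keywords:} dissipative systems, quadratic supply rate, unknown storage function, Morse function, order barrier\\
\textbf{AMS subject classifications:} 37M15, 65L20, 65P10, 93C10}

\section{Introduction}

Dissipativity~\cite{willems} bounds the growth of a storage function by an external supply.
Quadratic supply rates lead to QSR-dissipativity, which includes passivity and finite $L^2$-gain.
After discretization in time, such a bound generally holds only up to an error term, cf.~\cite{laila}, and this term can accumulate over long horizons.
It is avoided by discrete gradient methods~\cite{gonzalez,mqr,norton,celledoni,lautwein}, Petrov--Galerkin methods~\cite{giesselmann}, projection~\cite{grimm}, and relaxation~\cite{ranocha}.
Karsai and Schulze~\cite{ks} recently obtained a second-order discrete gradient scheme with an exact power balance for QSR-dissipative systems.
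They assume equal input and output dimensions and an invertibility condition, and their scheme is defined away from the critical points of the storage function.

All these methods evaluate the storage function or its gradient.
However, a storage function solves a Hamilton--Jacobi inequality, and often one only knows that it exists, or has an approximation of it.
This difficulty is visible in a footnote of~\cite[Sec.~4.3]{ks}: for a nonlinear optimal control problem, errors in the gradient of the value function spoil the convergence of the scheme.

In two classical cases no evaluation is needed.
Gauss methods handle all quadratic storage functions~\cite{burrage,kotyczka}, and the implicit Euler method handles all convex ones.
For classical methods, unconditional positivity or contractivity in arbitrary norms forces order one~\cite{bolley,spijker}.
Strong stability preserving methods~\cite{gottlieb} reach higher order, but they presuppose that explicit Euler steps are dissipative, which already fails for the harmonic oscillator.
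To our knowledge, it has not been determined which information on the storage function a scheme needs.

We address this question for smooth systems.
Preservation always means that the time-discrete dissipation inequality holds with the original storage function and without an error term, for bounded states and inputs and all sufficiently small stepsizes.
Our results are the following.
\begin{itemize}
\item We model the available information by an open convex family of $C^2$ functions.
If all members are Morse functions, then for every $p$ one explicit scheme of order $p$ preserves the whole family.
If one member is not, and there are at least two states, then no consistent scheme with finitely many evaluations does, cf.~Theorem~\ref{thm:main}.
The explicit scheme does not use the supply rate, allows arbitrary input and output dimensions, and keeps its order at critical points.
\item For every $p$, one implicit scheme of order $p$ preserves all strongly convex storage functions, including nondifferentiable ones.
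For smooth convex storage functions and at least three states, order one is optimal among all schemes with a bounded number of evaluation points, even nonlinear and adaptive ones, cf.~Theorems~\ref{thm:strong} and~\ref{thm:barrier}.
\item The counterexamples behind the negative results have zero output.
If the system is observable of a known finite degree and the supply matrix is known and invertible, then schemes of every order exist for all $C^2$ storage functions with positive definite Hessian at the origin, cf.~Theorem~\ref{thm:observable}.
\end{itemize}
In contrast to~\cite{ks}, we obtain an inequality and not a power balance.
This cannot be avoided, cf.~Remark~\ref{rem:balance}.

Dominating a truncation error by artificial dissipation is a known idea; the closest work we know is that of Sun and Shu~\cite{sunshu} on inner-product norms.
We also use the Yosida regularization~\cite{brezis} and damping injection~\cite{schaft}.
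Morse functions appear in~\cite{mqr} as a hypothesis for linear-gradient representations with a known Lyapunov function.
Our impossibility proofs hide perturbations between evaluation points, as is customary in information-based complexity~\cite{traub}.
A related notion of computable integrators is used in~\cite{tupper}.

Section~\ref{sec:setting} fixes the setting and states the main theorem, which is proved in Section~\ref{sec:discretization}.
Sections~\ref{sec:convex} and~\ref{sec:observable} treat convex storage functions and observable systems, and Section~\ref{sec:examples} contains examples.
An estimate for Gauss collocation is proved in Appendix~\ref{app:gauss}.

\paragraph{Notation}
Smooth means $C^\infty$, and $\NN=\{1,2,\dots\}$.
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for maximum norms, and $\norm{\cdot}_{C^j}$ for the supremum of all derivatives up to order~$j$.
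The unit sphere of $\RR^n$ is $\mathbb{S}^{n-1}$, and $\nabla^2\ham$ is the Hessian of $\ham$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Problem setting}\label{sec:setting}

\subsection{Dissipative systems}

We study systems
\begin{equation}\label{eq:system}
 \dot z=F(z,u):=f(z)+g(z)u,\qquad y=Y(z,u):=h(z)+k(z)u
\end{equation}
with $z\in\RR^n$, $u\in\RR^m$, $y\in\RR^l$ and smooth coefficients $f,g,h,k$, together with supply rates
\begin{equation}\label{eq:supply}
 s(u,y)=y\tp\Qbf y+2y\tp\Sbf u+u\tp\Rbf u,\qquad \Qbf=\Qbf\tp,\quad\Rbf=\Rbf\tp .
\end{equation}
We abbreviate $w(z,u):=s(u,Y(z,u))$.

\begin{definition}[storage function, cf.~\cite{willems}]
A continuous function $\ham\colon\RR^n\to\RR$ is a \emph{storage function} if
$\ham(z(t_1))-\ham(z(t_0))\le\int_{t_0}^{t_1}s(u,y)\dd t$
along every solution of~\eqref{eq:system} on an interval $[t_0,t_1]$ with continuous input.
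\end{definition}

We do not need the usual condition $\ham\ge0$ and omit it.
A function $\ham\in C^1$ is a storage function if and only if
\begin{equation}\label{eq:differential}
 \nabla\ham(z)\tp F(z,u)\le w(z,u)\qquad\text{for all }z,u.
\end{equation}

\subsection{One-step schemes}

A \emph{scheme} has finitely many nodes $c_i\in[0,1]$ and weights $b_i>0$ with $\sum_ib_i=1$.
To a system, a supply rate, a state $z$, input values $u_i\in\RR^m$, and a stepsize $\tau>0$, it assigns a new state $z^+$ and output values $y_i\in\RR^l$.

\begin{definition}[consistency, order, finiteness]\label{def:scheme}
A scheme
\begin{enumerate}
\item is \emph{consistent} if $z^+=z+\tau f(z)+o(\tau)$ for every system and every $z$ when all $u_i$ vanish;
\item has \emph{order $p$} if, for every system and every smooth input $u$, the step from $z(t)$ with $u_i=u(t+c_i\tau)$ satisfies $z^+=z(t+\tau)+O(\tau^{p+1})$ and $y_i=y(t+c_i\tau)+O(\tau^p)$, locally uniformly in $(t,z(t))$;
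\item is \emph{finite} if, for every system, all $z,u_i$, and every sufficiently small $\tau$, there are a finite set $\Xi\subset\RR^n$ of \emph{evaluation points} and a \emph{tolerance} $\delta>0$ such that the step has the same result for every system whose coefficients agree with the given ones near $\Xi$ and differ from them by at most $\delta$ in $C^1(\RR^n)$.
\end{enumerate}
\end{definition}

Order $p$ implies a global error $O(\tau^p)$ on compact intervals of existence, by transporting the local errors along exact solutions~\cite[Sec.~II.3]{hnw}.
Every deterministic algorithm that adaptively evaluates the coefficients and their derivatives at finitely many points is finite.
The tolerance admits implicit schemes as well.
The implicit equations below are contractions on $\{\norm{Z_i-z}\le1\}$ for small $\tau$, where $Z_i$ are the stages, and we always mean the solution in this set.
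They remain contractions under $C^1$-small perturbations, so these schemes are finite.

\subsection{Families of storage functions}

We describe what is known about the storage function by a family $\fam$ that contains it.
The scheme may depend on $\fam$ in any way.

\begin{definition}[preservation]\label{def:preserve}
A scheme \emph{preserves} a storage function $\ham$ of a system and a supply rate if for every $\Lambda>0$ there is $\tau_0>0$ such that
\begin{equation}\label{eq:discrete}
 \ham(z^+)-\ham(z)\le\tau\sum_ib_i\,s(u_i,y_i)
\end{equation}
whenever $\norm z\le\Lambda$, $\norm{u_i}\le\Lambda$, and $0<\tau\le\tau_0$.
It \emph{preserves the family} $\fam$ if this holds for every system~\eqref{eq:system}, every supply rate~\eqref{eq:supply}, and every associated storage function in $\fam$.
\end{definition}

The values $u_i$ need not be samples of a slowly varying signal, and $\tau_0$ may depend on the system, the supply rate, and $\ham$.
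Summing~\eqref{eq:discrete} gives the dissipation inequality on arbitrarily long horizons, as long as states and inputs obey the bound $\Lambda$.

We call $\fam\subset C^2(\RR^n)$ \emph{open} if for every $\ham\in\fam$ and every compact set $K$ we have $\ham+\psi\in\fam$ for all $\psi\in C^2$ with support in $K$ and sufficiently small $\norm\psi_{C^2}$.
A function $\ham\in C^2$ is a \emph{Morse function} if its Hessian is invertible at each critical point.
Equivalently,
\[
 j_\ham(z,e):=\big(\nabla\ham(z),\nabla^2\ham(z)e\big)\in\RR^{2n}
\]
is nonzero for all $(z,e)\in\RR^n\times\mathbb S^{n-1}$.

\begin{theorem}[characterization of preservable families]\label{thm:main}
Let $n\ge2$, and let $\fam\subset C^2(\RR^n)$ be nonempty, open, and convex.
The following are equivalent.
\begin{enumerate}
\item Every member of $\fam$ is a Morse function.
\item For every $p\in\NN$, there is an explicit scheme of order $p$ that preserves $\fam$, evaluates $F$ at most $p(p+1)$ times and $Y$ at most $p$ times per step, and does not use the supply rate.
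\item Some consistent finite scheme preserves $\fam$.
\end{enumerate}
The implication from (i) to (ii) also holds for $n=1$.
\end{theorem}

\section{Time discretization}\label{sec:discretization}

Clearly, (ii) implies (iii) in Theorem~\ref{thm:main}.
We first construct the scheme in (ii) and then show that (iii) implies (i).

\subsection{Gauss collocation with residuals}

Let $a_{ij},b_i,c_i$ be the coefficients of the $p$-stage Gauss method.
We use the following facts, see~\cite[Secs.~II.1 and~IV.2]{hlw}.
The weights are positive, the quadrature is exact up to degree $2p-1$, polynomials $\pi$ of degree less than $p$ satisfy $\sum_ja_{ij}\pi(c_j)=\int_0^{c_i}\pi$, and
\begin{equation}\label{eq:symplectic}
 b_ia_{ij}+b_ja_{ji}=b_ib_j .
\end{equation}
Let $U(\theta)=\sum_{j=0}^{p-1}U_j\theta^j$ be the polynomial with $U(c_i)=u_i$.
We measure how well the step resolves the input by
\begin{equation}\label{eq:eps}
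 \rho:=\max\big\{\tau,\norm{U_1},\norm{U_2}^{1/2},\dots,\norm{U_{p-1}}^{1/(p-1)}\big\},\qquad\eps:=\rho^p .
\end{equation}
If $u_i=u(t+c_i\tau)$ for a smooth input, then $U_j=\tau^ju^{(j)}(t)/j!+O(\tau^p)$, and so $\eps=O(\tau^p)$.
In general, $\tau^p\le\eps\le C$.

A \emph{Gauss step with residuals} $r_i\in\RR^n$ consists of stages with $\norm{Z_i-z}\le1$ and
\begin{equation}\label{eq:gauss}
 Z_i=z+\sum_ja_{ij}\hat v_j+r_i,\qquad \hat v_i=\tau F(Z_i,u_i),\qquad\hat z=z+\sum_ib_i\hat v_i .
\end{equation}
In the estimates for such steps, $\norm z,\norm{u_i}\le\Lambda$ and $\tau$ is sufficiently small.
Constants and Landau symbols are uniform in $z$ and $u_i$, and $o(1)$ refers to $\tau\to0$.
The next two lemmas hold for arbitrary smooth functions $F(z,u)$ and $w(z,u)$.
Their constants depend on $F$ and $w$ only through bounds for finitely many derivatives on a bounded set.

\begin{lemma}[comparison]\label{lem:comparison}
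Consider~\eqref{eq:gauss} with $r_i=O(\min\{\eps,\tau\})$.
Let $r$ and $\hat v$ be the polynomials of degree less than $p$ with nodal values $r_i$ and $\hat v_i$, and let $x$ solve
\[
 x'=\tau F(x+r,U)\quad\text{on }[0,1],\qquad x(0)=z .
\]
Then $\norm{x'-\hat v}_\infty=O(\tau\eps)$ and
\begin{equation}\label{eq:super}
 \norm{x(1)-\hat z}+\tau\Big|\int_0^1w(x+r,U)\dd\theta-\sum_ib_iw(Z_i,u_i)\Big|=O(\tau\eps^2).
\end{equation}
If the $u_i$ are samples of a smooth input and $z=z(t)$, then $\hat z=z(t+\tau)+O(\tau^{p+1})$ and $Z_i=z(t+c_i\tau)+O(\tau^p)$.
\end{lemma}

The proof is given in Appendix~\ref{app:gauss}.
The point of~\eqref{eq:super} is that residuals of size $\eps$ cause an error that is quadratic in $\eps$.
We now derive two bounds for the storage produced in a step.
The first is useful when the state moves slowly, and the second when it moves fast.

\begin{lemma}[storage production]\label{lem:production}
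In the setting of Lemma~\ref{lem:comparison}, let $\ham\in C^2$ satisfy~\eqref{eq:differential}, and let $V=O(\tau)$ be a number with $\hat v_i=O(V)$ and $r_i=O(V)$.
Then
\[
 E:=\ham(\hat z)-\ham(z)-\tau\sum_ib_iw(Z_i,u_i)+\sum_ib_i\,r_i\tp\nabla^2\ham(z)\hat v_i
\]
satisfies
\begin{equation}\label{eq:production}
 E\le o(1)V^2\qquad\text{and}\qquad E\le o(1)V\max_i\norm{r_i}+C\tau\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $M:=\nabla^2\ham(z)$.
All points below are within $O(\tau)$ of $z$, where the Hessian is $M+o(1)$.
Taylor's theorem gives
\begin{align*}
 \ham(\hat z)-\ham(z)&=\sum_ib_i\nabla\ham(z)\tp\hat v_i+\tfrac12\sum_{i,j}b_ib_j\hat v_j\tp M\hat v_i+o(1)V^2,\\
 \sum_ib_i\nabla\ham(Z_i)\tp\hat v_i&=\sum_ib_i\nabla\ham(z)\tp\hat v_i+\sum_{i,j}b_ia_{ij}\hat v_j\tp M\hat v_i+\sum_ib_ir_i\tp M\hat v_i+o(1)V^2 .
\end{align*}
The double sums agree by~\eqref{eq:symplectic}.
Subtracting and using~\eqref{eq:differential} at the stages yields the first bound.

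For the second one, we use~\eqref{eq:differential} at $(x+r,U)$ and obtain
\[
 \ham(x(1))-\ham(z)\le\tau\int_0^1w(x+r,U)\dd\theta-\int_0^1\big(\nabla\ham(x+r)-\nabla\ham(x)\big)\tp x'\dd\theta .
\]
Since $x'=\hat v+O(\tau\eps)$ and $r=O(\eps)$, the last integral equals
\[
 \int_0^1r\tp M\hat v\dd\theta+o(1)V\max_i\norm{r_i}+O(\tau\eps^2).
\]
The polynomial $r\tp M\hat v$ has degree at most $2p-2$, so its integral is $\sum_ib_ir_i\tp M\hat v_i$.
Now~\eqref{eq:super} and the local Lipschitz continuity of $\ham$ prove the claim.
\end{proof}

\subsection{Proposed discretization scheme}

A step can be made more dissipative in two ways.
Shifting the new state by $-\xi$ gains $\nabla\ham\tp\xi$ to first order.
By Lemma~\ref{lem:production}, shifting a stage by $\eta$ gains a multiple of $\eta\tp\nabla^2\ham\,e$, where $e$ is the direction of motion.
This motivates the following notion.

\begin{definition}[damping pair]
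A \emph{damping pair} is a locally bounded map $(\xi,\eta)\colon\RR^n\times\mathbb S^{n-1}\to\RR^n\times\RR^n$.
It \emph{damps} $\ham\in C^2$ on a compact set $K$ if there is $\gamma>0$ with
\begin{equation}\label{eq:damping}
 \xi(z,e)\tp\nabla\ham(z)+\eta(z,e)\tp\nabla^2\ham(z)e\ge\gamma\qquad\text{for all }z\in K,\ e\in\mathbb S^{n-1}.
\end{equation}
\end{definition}

\begin{lemma}[common damping pair]\label{lem:pair}
If $\fam$ is a nonempty open convex family of Morse functions, then one damping pair damps every $\ham\in\fam$ on every compact set.
\end{lemma}

\begin{proof}
For each $(z,e)$, the set $\{j_\ham(z,e)\mid\ham\in\fam\}$ is convex and does not contain zero.
Hence we can choose a unit vector $(\xi,\eta)(z,e)\in\RR^{2n}$ whose inner product with all its elements is nonnegative.

Fix $\ham\in\fam$, a compact set $K$, and a cutoff function $\chi$ that equals one near zero.
For $z\in K$ and $e\in\mathbb S^{n-1}$, the symmetric matrix $M=\eta e\tp+e\eta\tp-(e\tp\eta)ee\tp$ satisfies $Me=\eta$.
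Thus the function
\[
 \psi(z+x):=\chi(x)\big(\xi\tp x+\tfrac12x\tp Mx\big)
\]
has $j_\psi(z,e)=(\xi,\eta)$.
These functions are bounded in $C^2$ and supported in a common compact set.
By openness, $\ham-\gamma\psi\in\fam$ for some $\gamma>0$ independent of $(z,e)$.
The defining property of $(\xi,\eta)$, applied to $\ham-\gamma\psi$, is~\eqref{eq:damping}.
\end{proof}

\begin{scheme}[explicit Gauss iteration with shifts]\label{scheme:explicit}
Let $p\in\NN$ and a damping pair be given, and compute $\eps$ from~\eqref{eq:eps}.
Starting from $v=0$, apply the map
\[
 \mathcal T(v)_i:=\tau F\Big(z+\sum_ja_{ij}v_j,\,u_i\Big),\qquad i=1,\dots,p,
\]
$p$ times, and call the result $v=(v_1,\dots,v_p)$.
Write $v_i=\norm{v_i}e_i$ with $e_i\in\mathbb S^{n-1}$, put $\sigma_i:=\min\{\eps,\norm{v_i}\}$, and define
\begin{align*}
 Z_i&:=z+\sum_ja_{ij}v_j+\sigma_i\,\eta(z,e_i),\qquad y_i:=Y(Z_i,u_i),\\
 z^+&:=z+\tau\sum_ib_iF(Z_i,u_i)-\sum_ib_i\sigma_i\norm{v_i}\,\xi(z,e_i).
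\end{align*}
\end{scheme}

If $v_i=0$, the choice of $e_i$ has no effect.
Together with Lemma~\ref{lem:pair}, the next result proves that (i) implies (ii) in Theorem~\ref{thm:main}.

\begin{proposition}[order and discrete dissipation inequality]\label{prop:explicit}
For every damping pair, Scheme~\ref{scheme:explicit} has order $p$.
If the pair damps a storage function $\ham\in C^2$ on a compact set $K$, then for every $\Lambda>0$ there is $\tau_0>0$ such that~\eqref{eq:discrete} holds for $z\in K$, $\norm{u_i}\le\Lambda$, and $\tau\le\tau_0$.
\end{proposition}

\begin{proof}
We identify the step as a Gauss step with residuals and then apply the two lemmas.
Set $V:=\max_i\norm{v_i}=O(\tau)$ and $\sigma:=\min\{\eps,V\}$.

\paragraph{Residuals}
In the norm $\max_i\norm{v_i}$, the map $\mathcal T$ is a contraction of the unit ball with constant $O(\tau)$.
Hence $\mathcal T(0)=O(V)$ and $\mathcal T(v)-v=O(\tau^pV)$.
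We have $\tau^pV\le\tau V$ and $\tau^pV\le C\tau\eps$, so $\mathcal T(v)-v=O(\tau\sigma)$.
The shifts change the arguments of $F$ by $O(\sigma)$.
Therefore the stages satisfy~\eqref{eq:gauss} with
\begin{equation}\label{eq:residuals}
 \hat v_i=v_i+O(\tau\sigma),\qquad r_i=\sigma_i\eta(z,e_i)+O(\tau\sigma).
\end{equation}

\paragraph{Order}
For samples of a smooth input, $z^+-\hat z=O(\sigma V)=O(\tau^{p+1})$.
The last assertion of Lemma~\ref{lem:comparison} gives order $p$.

\paragraph{Dissipation}
We use the first bound in~\eqref{eq:production} if $V\le\eps$ and the second one if $V>\eps$.
In both cases, $E\le o(1)\sigma V$.
By~\eqref{eq:residuals} and the definition of $z^+$,
\begin{align*}
 \sum_ib_ir_i\tp\nabla^2\ham(z)\hat v_i&=\sum_ib_i\sigma_i\norm{v_i}\,\eta(z,e_i)\tp\nabla^2\ham(z)e_i+O(\tau\sigma V),\\
 \ham(\hat z)-\ham(z^+)&=\sum_ib_i\sigma_i\norm{v_i}\,\xi(z,e_i)\tp\nabla\ham(z)+O(\tau\sigma V).
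\end{align*}
With~\eqref{eq:damping}, we arrive at
\[
 \ham(z^+)-\ham(z)-\tau\sum_ib_is(u_i,y_i)\le-\gamma\sum_ib_i\sigma_i\norm{v_i}+o(1)\sigma V .
\]
An index with $\norm{v_i}=V$ contributes $b_i\sigma V$ to the last sum.
Hence the right-hand side is nonpositive for small $\tau$.
\end{proof}

\subsection{Necessity of the Morse condition}

Our counterexamples have $g=0$, $h=0$, $k=0$ and a supply rate with $\Qbf=0$ and $\Rbf=0$, such as the impedance supply $y\tp u$.
Then every $\ham\in C^1$ with $\nabla\ham\tp f\le0$ is a storage function.
We take $u_i=0$, so that~\eqref{eq:discrete} reads $\ham(z^+)\le\ham(z)$, whatever outputs the scheme returns.

\begin{proof}[Proof that (iii) implies (i) in Theorem~\ref{thm:main}]
Suppose that a consistent finite scheme preserves $\fam$ and that $\ham_*\in\fam$ has a degenerate critical point.
We show that the scheme must follow certain orbits exactly, and then that it cannot.

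\paragraph{Exactness}
Choose Cartesian coordinates $z=(x,\zeta)\in\RR\times\RR^{n-1}$ centered at the critical point, with the $x$-axis in the kernel of the Hessian.
The second-order Taylor polynomial of $\ham_*$ is $T=\ham_*(0)+q(\zeta)$ with a quadratic form $q$.
For a cutoff function $\chi$ as above, $\chi(\cdot/a)(T-\ham_*)$ tends to zero in $C^2$ as $a\to0$.
Hence some $\ham_0\in\fam$ equals $T$ on a ball around zero.
Let $\chi_1,\chi_2$ be cutoff functions supported in this ball, with $\chi_1=1$ near zero and $\chi_2=1$ near the support of $\chi_1$.
For smooth $B\colon\RR\to\RR$ with $B(0)=0$ and for $\lambda\in\RR^{n-1}$, define
\begin{gather*}
 \zeta_B:=(\zeta_1-B(x),\zeta_2,\dots,\zeta_{n-1}),\qquad f_B:=\chi_1\cdot(1,B'(x),0,\dots,0),\\
 \ham_{B,\lambda}:=\ham_0+\chi_2\cdot\big(q(\zeta_B)-q(\zeta)+\lambda\tp\zeta_B\big).
\end{gather*}
Near the support of $f_B$, we have $\ham_{B,\lambda}=\ham_*(0)+q(\zeta_B)+\lambda\tp\zeta_B$.
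As $\zeta_B$ is constant along $f_B$, this is a storage function.
By openness, there is $\gamma>0$ such that $\ham_{B,\lambda}\in\fam$ whenever $\norm B_{C^2}\le\gamma$ and $\norm\lambda\le\gamma$.

Consider the step from $z=0$ for such a field $f_B$.
Taking for $\lambda$ the finitely many coordinate vectors multiplied by $\pm\gamma$, we obtain
\[
 q(\zeta_B(z^+))+\gamma\norm{\zeta_B(z^+)}_\infty\le0
\]
for small $\tau$.
Since $z^+\to0$ and $q$ is quadratic, it follows that
\begin{equation}\label{eq:exact}
 \zeta_1^+=B(x^+)\qquad\text{for all sufficiently small }\tau,
\end{equation}
where $z^+=(x^+,\zeta^+)$ and the threshold depends on $B$.

\paragraph{Hidden perturbations}
Set $B_0=0$.
Given $B_{\nu-1}$, choose $\tau_\nu<1/\nu$ so small that the step for $f_{B_{\nu-1}}$ satisfies~\eqref{eq:exact}, has a first coordinate $x_\nu^+>0$, and has a finite set $\Xi_\nu$ and a tolerance $\delta_\nu$ as in Definition~\ref{def:scheme}.
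Choose a compact interval of positive length in $(0,x_\nu^+)$ that contains no first coordinate of a point in $\Xi_1\cup\dots\cup\Xi_\nu$.
Let $D_\nu$ be smooth, nondecreasing, and nonconstant, with $D_\nu(0)=0$ and with $D_\nu'$ supported in this interval.
Put $B_\nu:=B_{\nu-1}+D_\nu$, where $D_\nu$ is scaled such that
\[
 \norm{D_\nu}_{C^{\nu+2}}\le2^{-\nu}\gamma,\qquad\norm{f_{B_\nu}-f_{B_{\nu-1}}}_{C^1}\le2^{-\nu}\min\{\delta_1,\dots,\delta_\nu\}.
\]
The limit $B=\sum_\nu D_\nu$ is smooth with $\norm B_{C^2}\le\gamma$.
The field $f_B$ agrees with $f_{B_{\nu-1}}$ near $\Xi_\nu$, provided that the later intervals stay away from the first coordinates of $\Xi_\nu$ uniformly.
This needs care at the coordinate $x=0$, where the intervals accumulate.
We therefore also move the starting point, as follows.

The proof of~\eqref{eq:exact} applies equally to the step from any point $(a,B(a),0,\dots,0)$ near which $\chi_1=1$, because $\zeta_B$ vanishes there.
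Decreasing $\gamma$, we fix a bounded open interval $I_0$ such that all $a\in I_0$ are admissible.
In stage~$\nu$, we start from such a point with $a=a_\nu\in I_{\nu-1}$ and take $\tau_\nu$ so small that, in addition, $a_\nu<x_\nu^+\in I_{\nu-1}$.
In place of the interval above, we choose a nonempty open interval $I_\nu$ whose closure lies in $(a_\nu,x_\nu^+)$ and contains no first coordinate of $\Xi_\nu$.
We let $D_\nu'$ be supported in $I_\nu$ and $D_\nu=0$ to the left of $I_\nu$; taking $I_0\subset(0,\infty)$ keeps $D_\nu(0)=0$.

Now the intervals are nested.
Hence $f_B-f_{B_{\nu-1}}$ is supported in $\{x\in\overline{I_\nu}\}$, vanishes near $\Xi_\nu$, and has $C^1$ norm at most $\delta_\nu$.
Moreover, $B(a_\nu)=B_{\nu-1}(a_\nu)$.
So the step of stage $\nu$ is also a step for $f_B$, it starts at a point with $\zeta_B=0$, and it ends at a point with
\[
 \zeta_1^+=B_{\nu-1}(x_\nu^+)<B(x_\nu^+).
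\]
We can also require that this step has length at most $1/\nu$, and that all starting points lie in a compact set near which $\chi_1=1$.
The thresholds in Definition~\ref{def:preserve} are uniform on this set.
The exactness argument for $f_B$ therefore gives $\zeta_B(z^+)=0$ for all large $\nu$, a contradiction.
\end{proof}

\begin{remark}[no exact power balance]\label{rem:balance}
Let $n\ge2$, and let $\fam$ be nonempty and open.
Then no consistent finite scheme attains equality in~\eqref{eq:discrete}, in the sense of Definition~\ref{def:preserve}, for all lossless systems with storage function in $\fam$.
Indeed, some $\ham_0\in\fam$ is smooth near a regular point, and we can choose local coordinates $(x,\zeta)$ in which $\ham_0-\zeta_1$ is constant.
Equality for the field $f_B$ and the function $\ham_0-\chi_2B(x)$ means that $\zeta_1-B(x)$ is conserved exactly, which the construction above rules out.
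\end{remark}

\section{Convex storage functions}\label{sec:convex}

The pair $(\xi,\eta)=(0,e)$ damps every $C^2$ function with positive definite Hessian.
An implicit variant of Scheme~\ref{scheme:explicit} needs no differentiability of the storage function.

\begin{scheme}[implicit scheme for convex storage functions]\label{scheme:implicit}
Let $V:=\max_i\tau\norm{F(z,u_i)}$, and take $\eps$ from~\eqref{eq:eps}.
\begin{enumerate}
\item If $V\le\eps$, set $Z_0=z$, solve $Z_i=Z_{i-1}+\tau b_iF(Z_i,u_i)$ for $i=1,\dots,p$, and set $z^+=Z_p$.
\item If $V>\eps$, solve~\eqref{eq:gauss} with $r_i=(\eps/V)\hat v_i$, and set $z^+=\hat z$.
\end{enumerate}
In both cases, $y_i=Y(Z_i,u_i)$.
\end{scheme}

\begin{theorem}[strongly convex storage functions]\label{thm:strong}
Scheme~\ref{scheme:implicit} is finite with at most $p+1$ evaluation points and has order $p$.
It preserves the family of all functions $\RR^n\to\RR$ that are strongly convex on every ball.
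\end{theorem}

\begin{proof}
The evaluation points are $z,Z_1,\dots,Z_p$.
In both cases, the Lipschitz continuity of $F$ gives $Z_i-z=O(V)$, and hence $V/2\le\max_i\tau\norm{F(Z_i,u_i)}\le2V$.

\paragraph{Order}
In case (ii), we have $r_i=O(\eps)$ and $\eps<V=O(\tau)$, so Lemma~\ref{lem:comparison} applies.
In case (i), $V=O(\tau^p)$ for a smooth input.
Interpolation gives $\tau F(z,u(t+\theta\tau))=O(\tau^p)$ for $\theta\in[0,1]$.
Thus the exact solution and the stages stay within $O(\tau^p)$ of $z$.
The exact and the numerical increment both equal $\tau\sum_ib_iF(z,u_i)+O(\tau^{p+1})$.

\paragraph{Dissipation}
Let $\ham$ be a convex storage function.
Inserting the subgradient inequality into the dissipation inequality for a constant input, and letting the time tend to zero, gives
\begin{equation}\label{eq:subgradient}
 \zeta\tp F(z,u)\le w(z,u)\qquad\text{for all }\zeta\in\partial\ham(z).
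\end{equation}
In case (i), it follows that $\ham(Z_i)-\ham(Z_{i-1})\le\tau b_iw(Z_i,u_i)$, and summation yields~\eqref{eq:discrete}.

In case (ii), let $\lambda:=\tau\eps/V<\tau$.
On bounded sets, the equation $J=x+\lambda F(J,u)$ defines a function $J(x,u)$ near $x$ whose derivatives are bounded uniformly in $\lambda$.
Let $F_\lambda(x,u):=F(J,u)$, and let $\mu>0$ be a modulus of strong convexity on a large ball.
For $\zeta\in\partial\ham(x)$ and $\zeta'\in\partial\ham(J)$, we have $(\zeta'-\zeta)\tp(J-x)\ge\mu\norm{J-x}^2$.
Together with~\eqref{eq:subgradient} at $J$, this shows
\[
 \zeta\tp F_\lambda(x,u)\le w_\lambda(x,u):=w(J,u)-\mu\lambda\norm{F_\lambda(x,u)}^2 .
\]
Along the solution of $x'=\tau F_\lambda(x,U)$, $x(0)=z$, the function $\ham(x)$ is Lipschitz, with derivative $\zeta\tp x'$ almost everywhere.
Hence $\ham(x(1))-\ham(z)\le\tau\int_0^1w_\lambda(x,U)\dd\theta$.
The points $Z_i-\lambda F(Z_i,u_i)$ are the stages of a Gauss step for $F_\lambda$ without residuals, which ends at $z^+$.
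Applying~\eqref{eq:super} to $F_\lambda$ and $w_\lambda$, we obtain
\begin{align*}
 \ham(z^+)-\ham(z)-\tau\sum_ib_is(u_i,y_i)&\le-\mu\lambda\tau\sum_ib_i\norm{F(Z_i,u_i)}^2+C\tau\eps^2\\
 &\le-c\,\eps V+C\tau\eps^2 .
\end{align*}
Since $V>\eps$, this is negative for small $\tau$.
\end{proof}

The argument for case (i) is the classical proof that the implicit Euler method preserves all convex functions.
For this larger family, its order cannot be improved.

\begin{theorem}[order barrier]\label{thm:barrier}
Let $n\ge3$ and $N\in\NN$.
Consider a finite scheme that always has at most $N$ evaluation points and whose local error for zero input is $o(\tau^2)$, for every system and every state.
Then it does not preserve the family of smooth positive convex functions.
\end{theorem}

\begin{proof}
Suppose that it does.
We again use systems with $g=0$, $h=0$, $k=0$, and we write $z=(x_1,\dots,x_n)$.
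If $\ham$ is smooth and convex with $\nabla\ham\tp f\le0$, then $\exp\ham$ belongs to the family, so the scheme preserves $\ham$.

\paragraph{A class of systems}
Let $\psi:=x_1^2/2-x_2$ and $a_\nu:=8^{-\nu}$.
Fix a smooth convex function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi'>0$ on $(0,\infty)$, and $\phi'=1$ on $[1,\infty)$.
We will choose $\alpha_\nu>0$ and smooth nondecreasing functions $B_\nu(x_1)$ with $B_\nu'$ supported in $(0,1)$, $0\le B_\nu\le a_\nu/4$, and $|B_\nu''|\le1$.
Set
\[
 \psi_\nu^+:=\phi(\psi+B_\nu-a_\nu),\quad\psi_\nu^-:=\phi(\psi-B_\nu-a_\nu/2),\quad\beta_\nu:=\phi'(\psi+B_\nu-a_\nu)B_\nu',
\]
\[
 f_\nu:=\Big(1,\,x_1,\,-\sum_{j=1}^\nu\alpha_j\beta_j,\,0,\dots,0\Big),\qquad\ham_\nu^\pm:=\pm x_3+\sum_{j=1}^\nu\alpha_j\psi_j^\pm .
\]
All derivatives of $\beta_\nu$ are bounded.
The functions $\ham_\nu^\pm$ are convex because $\psi\pm B_j$ are convex and $\phi$ is convex and nondecreasing.
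Since $\psi$ is constant along $f_\nu$ and $\psi-B_j-a_j/2\ge\psi+B_j-a_j$, we have
\[
 (\nabla\ham_\nu^+)\tp f_\nu=0,\qquad(\nabla\ham_\nu^-)\tp f_\nu\le0 .
\]

\paragraph{Induction}
Let $I_0=(0,1)$.
In stage $\nu$, choose a point $z_\nu$ with $x_1(z_\nu)\in I_{\nu-1}$, $\psi(z_\nu)=2a_\nu$, and $x_3=\dots=x_n=0$.
Consider the step from $z_\nu$ to $z_\nu^+$ for $f_{\nu-1}$.
On the neighborhood $\{\psi<4a_\nu\}$ of $z_\nu$, we have $\ham_{\nu-1}^\pm=\pm x_3$.
Preservation of $\ham_{\nu-1}^-$ and the assumption on the local error show that, for small $\tau$,
\[
 x_3(z_\nu^+)\ge0,\qquad x_1(z_\nu)+\tau/2\le x_1(z_\nu^+)\in I_{\nu-1},\qquad\psi(z_\nu^+)=2a_\nu+o(\tau^2).
\]
Between $x_1(z_\nu)$ and $x_1(z_\nu^+)$ there is an open interval $I_\nu=(x_*,x_*+\ell)$ of length $\ell=\tau/(4N+4)$ whose closure contains no first coordinate of an evaluation point of this step.
Let $B$ be a fixed smooth nondecreasing function with $B'$ supported in $(0,1)$, $B(0)=0<B(1)$, and $|B''|\le1$.
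Put $B_\nu(x_1):=\ell^2B((x_1-x_*)/\ell)$.
We fix $\tau=\tau_\nu<1/\nu$ so small that
\[
 |\psi(z_\nu^+)-2a_\nu|<\ell^2B(1)\le a_\nu/4 .
\]
Then $\psi_\nu^+(z_\nu^+)>\phi(a_\nu)=\psi_\nu^+(z_\nu)$.
Hence, for any $\alpha_\nu>0$,
\[
 d_\nu:=\ham_\nu^+(z_\nu^+)-\ham_\nu^+(z_\nu)>0 .
\]
Let $\delta_\nu$ be the tolerance of the step.
We choose $\alpha_\nu$ so small that the $C^\nu$ norms of $\alpha_\nu\psi_\nu^+$ and $\alpha_\nu\beta_\nu$ on $\{\norm z\le\nu\}$ are at most $2^{-\nu}$, and that
\[
 \alpha_\nu\norm{\beta_\nu}_{C^1}\le2^{-\nu}\delta_j\quad(j\le\nu),\qquad\alpha_\nu\psi_\nu^+(z_j)\le2^{-\nu}d_j\quad(j<\nu).
\]

\paragraph{Limit}
The limits $f=\lim f_\nu$ and $\ham=\lim\ham_\nu^+$ are smooth, $\ham$ is convex, and $\nabla\ham\tp f=0$.
The intervals are nested, so $f-f_{\nu-1}$ vanishes near the evaluation points of stage $\nu$, and its $C^1$ norm is at most $\delta_\nu$.
Thus the step for $f$ from $z_\nu$ with stepsize $\tau_\nu$ ends at $z_\nu^+$.
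Since $\psi_j^+\ge0$, we have $\ham(z_\nu^+)-\ham(z_\nu)\ge d_\nu/2>0$.
The points $z_\nu$ are bounded and $\tau_\nu\to0$, so $\ham$ is not preserved.
\end{proof}

\section{Observable systems}\label{sec:observable}

If the output carries enough information, dissipation can be injected through the ports.
This requires the supply rate, but not the storage function.
We write
\[
 s(u,y)=\begin{bmatrix}u\\y\end{bmatrix}\tp\Pi\begin{bmatrix}u\\y\end{bmatrix},\qquad\Pi:=\begin{bmatrix}\Rbf&\Sbf\tp\\\Sbf&\Qbf\end{bmatrix}.
\]
The matrix $\Pi$ is invertible for the impedance supply and for the scattering supply $\norm u^2-\norm y^2$.
For $\kappa\in\NN$, we call~\eqref{eq:system} \emph{observable of degree $\kappa$} if on every bounded set there is $c>0$ with
\begin{equation}\label{eq:observable}
 \sum_{j=0}^\kappa\norm{L_f^jh(z)}\ge c\norm z^\kappa,\qquad\text{where }L_fh:=Dh\,f .
\end{equation}
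This is a quantitative form of zero-state observability.

\begin{theorem}[observable systems]\label{thm:observable}
Let $p,\kappa\in\NN$, and let $\Pi$ be invertible.
There is a finite scheme of order $p$, depending only on $p$, $\kappa$, and $\Pi$, with the following property.
For every system that is observable of degree $\kappa$, it preserves every storage function $\ham\in C^2$ for this supply rate with $\nabla^2\ham(0)\succ0$.
\end{theorem}

\begin{proof}
We use $N:=p+2\kappa$ Gauss nodes and define $\eps$ by~\eqref{eq:eps} with $N$ in place of $p$.
If $\norm z\le\tau$, we apply Scheme~\ref{scheme:explicit} with $N$ stages and the pair $(0,e)$.
This pair damps $\ham$ near the origin, so Proposition~\ref{prop:explicit} covers this case.
From now on, let $\norm z>\tau$.

\paragraph{The scheme and its order}
Define
\[
 \alpha:=\tau^{2\kappa}+\max_i\norm{u_i},\qquad\lambda:=\min\{\sqrt\tau,\eps\}/\alpha .
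\]
From $U_j=O(\alpha)$ we get $\eps\le\tau^N+C\alpha^{N/(N-1)}$.
The inequality $\min\{a,b\}\le a^{1/N}b^{(N-1)/N}$ then gives $\lambda\le\tau^p+C\tau^{1/(2N)}=o(1)$.
On bounded sets, the equation
\[
 \begin{bmatrix}u\\Y_\lambda\end{bmatrix}=(I+\lambda\Pi)\begin{bmatrix}\tilde u\\Y(z,\tilde u)\end{bmatrix}
\]
therefore determines $\tilde u(z,u)$ and $Y_\lambda(z,u)$, smoothly in $(z,u,\lambda)$.
Set $F_\lambda(z,u):=F(z,\tilde u)$ and $w_\lambda(z,u):=w(z,\tilde u)$.
We take the Gauss step for $F_\lambda$ without residuals and return $z^+=\hat z$ and $y_i=Y_\lambda(Z_i,u_i)$.
For samples of a smooth input, $\lambda=O(\tau^{N-2\kappa})=O(\tau^p)$.
As $F_\lambda-F$ and $Y_\lambda-Y$ are $O(\lambda)$, Lemma~\ref{lem:comparison} gives order $p$.

\paragraph{Dissipation}
We have $\nabla\ham\tp F_\lambda\le w_\lambda$.
Lemma~\ref{lem:production} with $r_i=0$ and $V=\tau$ yields
\[
 \ham(z^+)-\ham(z)-\tau\sum_ib_iw_\lambda(Z_i,u_i)\le C\min\{\tau^2,\tau\eps^2\}=C\tau\lambda^2\alpha^2 .
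\]
Let $\tilde u_i:=\tilde u(Z_i,u_i)$, $\omega_i:=(\tilde u_i,Y(Z_i,\tilde u_i))$, and $W:=\max_i\norm{\omega_i}$.
Since $\Pi$ is invertible,
\[
 s(u_i,y_i)=\omega_i\tp(\Pi+2\lambda\Pi^2+\lambda^2\Pi^3)\omega_i\ge w_\lambda(Z_i,u_i)+c\lambda\norm{\omega_i}^2 .
\]
As $\lambda=o(1)$, inequality~\eqref{eq:discrete} follows once we show $\alpha=O(W)$.

Clearly $u_i=O(W)$ and $h(Z_i)=O(W)$.
The $Z_i$ are the Gauss stages for $F$ with the inputs $\tilde u_i$, so they differ by $O(\tau W)$ from the stages for zero input.
By Lemma~\ref{lem:comparison}, the latter are within $O(\tau^N)$ of the unforced solution.
Thus the Taylor polynomial $\theta\mapsto\sum_{j<N}(\theta\tau)^jL_f^jh(z)/j!$ of the unforced output is $O(W+\tau^N)$ at all $N$ nodes, and so are its coefficients.
With~\eqref{eq:observable} and $\norm z>\tau$, we obtain $\tau^{2\kappa}\le C(W+\tau^N)$.
Since $N>2\kappa$, this gives $\tau^{2\kappa}=O(W)$.
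\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that, at a critical point, a rough approximation of the Hessian is worth more than an accurate approximation of the gradient.

\begin{example}[approximate storage functions]\label{ex:approximate}
Let $\mathcal G\in C^2$ be a Morse function, and use Scheme~\ref{scheme:explicit} with $(\xi,\eta)=j_{\mathcal G}$.
This pair damps, on all compact sets, every $\ham\in C^2$ with
\[
 \norm{j_\ham(z,e)-j_{\mathcal G}(z,e)}<\norm{j_{\mathcal G}(z,e)}\qquad\text{for all }z,e .
\]
So any relative error below one is admissible.
The order remains $p$, and~\eqref{eq:discrete} holds for the true storage function.

In contrast, let $n\ge2$, and let $\mathcal G$ have a critical point, say at zero.
For any $\delta>0$, the open convex family $\{\ham\in C^2\mid\norm{\ham-\mathcal G}_{C^1}<\delta\}$ contains the function $\mathcal G(z)-\frac12\chi(z/a)z\tp\nabla^2\mathcal G(0)z$ for small $a$.
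This is not a Morse function, so no consistent finite scheme preserves the family.
\end{example}

The remaining examples are based on~\cite[Sec.~4.2]{ks}.

\begin{example}[pendulum]
Consider $\ham(z)=\alpha(1-\cos z_1)+\beta z_2^2/2$ with unknown $\alpha,\beta>0$.
For $\xi=(\sin z_1,z_2)$ and $\eta=(e_1\cos z_1,e_2)$, where $e=(e_1,e_2)$, the left-hand side of~\eqref{eq:damping} is
\[
 \alpha(\sin^2z_1+e_1^2\cos^2z_1)+\beta(z_2^2+e_2^2)\ge\min\{\alpha,\beta\}.
\]
Hence one scheme preserves all these nonconvex energies, including near the lower and the upper equilibrium.
\end{example}

\begin{example}[optimal control]
Let $k=0$, and let $\ham\in C^2$ solve the Hamilton--Jacobi--Bellman equation
$\nabla\ham\tp f-\frac12\norm{g\tp\nabla\ham}^2+\frac12\norm h^2=0$.
Suppose that only an approximation $\mathcal G$ as in Example~\ref{ex:approximate} is available.
If $\ham$ is smooth, it is a storage function for the output $\hat y=g\tp\nabla\ham$ and the supply rate $\frac12\norm{\hat y}^2+\hat y\tp u$.
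The state update of Scheme~\ref{scheme:explicit} does not use the output.
So the states computed from $\mathcal G$ converge with order $p$ and satisfy~\eqref{eq:discrete} with the exact output at the stages.

Completing the square also shows that $-\ham$ is a storage function for $y=h(z)$ and the supply rate $\frac12\norm y^2+\frac12\norm u^2$.
With the pair $-j_{\mathcal G}$ we obtain the time-discrete Bellman inequality
\[
 \ham(z)\le\ham(z^+)+\frac\tau2\sum_ib_i\big(\norm{y_i}^2+\norm{u_i}^2\big)
\]
for bounded states and inputs and small $\tau$, without evaluating $\ham$.
\end{example}

\section{Concluding remarks}

For open convex families of $C^2$ storage functions in at least two variables, the Morse condition decides whether dissipativity can be preserved by a finite scheme.
There is no intermediate case: either every order is attained explicitly, or consistency is already impossible.
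Among convex functions, strong convexity permits every order, while convexity alone leads to an order barrier from dimension three on.

Our results concern smooth systems, bounded sets, and the original storage function.
The stepsize thresholds depend on derivatives of the system and are not uniform in its stiffness, and we have not tested the schemes numerically.
Open problems include thresholds suitable for stiff systems and a corresponding characterization when the time-discrete system may have a modified storage function.

\appendix
\section{Gauss collocation: proof of the comparison lemma}\label{app:gauss}

We adapt the classical superconvergence proof for collocation methods, cf.~\cite[Sec.~II.1]{hlw}, to residuals and to unresolved inputs.

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
We append $w$ to $F$ as an additional component, with zero initial value and zero residual.
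The second term in~\eqref{eq:super} then becomes part of the first, so it suffices to treat the state.

Let $X$ solve $X'=\tau F(X,U)$ with $X(0)=z$.
Set $A:=D_zF(X,U)$, and let $\Phi$ solve $\Phi'=-\tau\Phi A$ with $\Phi(1)=I$.
Since $\tau\le\rho\le C$, definition~\eqref{eq:eps} gives $U^{(j)}=O(\rho^j)$.
By the chain rule and induction,
\begin{equation}\label{eq:derivatives}
 X^{(j+1)}=O(\tau\rho^j),\qquad A^{(j)}=O(\rho^j),\qquad\Phi^{(j)}=O(\rho^j),\qquad0\le j\le2p+1 .
\end{equation}

\paragraph{The comparison solution}
By Gr\"onwall's lemma, $d:=x-X$ and $d'$ are $O(\tau\eps)$.
Linearization gives $d'=\tau A(d+r)+O(\tau\eps^2)$, that is, $(\Phi d)'=\tau\Phi Ar+O(\tau\eps^2)$.
Hence
\begin{equation}\label{eq:continuous}
 x(1)-X(1)=\tau\int_0^1\Phi Ar\dd\theta+O(\tau\eps^2).
\end{equation}

\paragraph{The collocation polynomial}
The polynomial $P(\theta):=z+\int_0^\theta\hat v$ has degree at most $p$ and satisfies $P(1)=\hat z$, $P(c_i)+r_i=Z_i$, and $P'(c_i)=\tau F(P(c_i)+r_i,u_i)$.
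Let $D:=P-X$, and let $T$ be the Taylor polynomial of $X$ of degree $p$ at zero.
By~\eqref{eq:derivatives}, the derivatives of $X-T$ of orders $0,\dots,p$ are $O(\tau\eps)$.
Consequently, the nodal values of $(P-T)'$ are bounded by $C\tau(\norm D_\infty+\eps)$.
Since $(P-T)'$ has degree less than $p$ and $P(0)=T(0)$, the same bound holds for $P-T$ and all its derivatives.
Absorbing $C\tau\norm D_\infty$, we find
\[
 D^{(j)}=O(\tau\rho^p)\quad(0\le j\le p),\qquad D^{(j)}=-X^{(j)}=O(\tau\rho^{j-1})\quad(p<j\le2p+1).
\]
In particular, $x'-\hat v=d'-D'=O(\tau\eps)$.

Now consider
\[
 \varphi:=(\Phi D)'-\tau\Phi Ar=\Phi\big(D'-\tau A(D+r)\big).
\]
Linearizing the collocation conditions gives $\varphi(c_i)=O(\tau\eps^2)$.
Moreover, $r^{(j)}=O(\rho^p)$ for $j<p$, and $r^{(j)}=0$ otherwise.
The Leibniz rule and the bounds above therefore give $\varphi^{(2p)}=O(\tau\rho^{2p})=O(\tau\eps^2)$.
As the quadrature is exact up to degree $2p-1$, we conclude that $\int_0^1\varphi\dd\theta=O(\tau\eps^2)$, which means
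\[
 \hat z-X(1)=\tau\int_0^1\Phi Ar\dd\theta+O(\tau\eps^2).
\]
Subtracting~\eqref{eq:continuous} proves~\eqref{eq:super}.

\paragraph{Smooth inputs}
Here $\eps=O(\tau^p)$ and $U(\theta)=u(t+\theta\tau)+O(\tau^p)$, so $X(\theta)=z(t+\theta\tau)+O(\tau^{p+1})$.
The last assertion follows from $D=O(\tau\eps)$ and $r_i=O(\eps)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bolley} \textsc{C.~Bolley and M.~Crouzeix}, \emph{Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques}, RAIRO Anal. Num\'er., 12 (1978), pp.~237--245.

\bibitem{brezis} \textsc{H.~Brezis}, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{burrage} \textsc{K.~Burrage and J.~C. Butcher}, \emph{Stability criteria for implicit Runge--Kutta methods}, SIAM J. Numer. Anal., 16 (1979), pp.~46--57.

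\bibitem{celledoni} \textsc{E.~Celledoni and E.~H. H{\o}iseth}, \emph{Energy-preserving and passivity-consistent numerical discretization of port-Hamiltonian systems}, arXiv:1706.08621, 2017.

\bibitem{giesselmann} \textsc{J.~Giesselmann, A.~Karsai, and T.~Tscherpel}, \emph{Energy-consistent Petrov--Galerkin time discretization of port-Hamiltonian systems}, SMAI J. Comput. Math., 11 (2025), pp.~335--367.

\bibitem{gonzalez} \textsc{O.~Gonzalez}, \emph{Time integration and discrete Hamiltonian systems}, J. Nonlinear Sci., 6 (1996), pp.~449--467.

\bibitem{gottlieb} \textsc{S.~Gottlieb, C.-W. Shu, and E.~Tadmor}, \emph{Strong stability-preserving high-order time discretization methods}, SIAM Rev., 43 (2001), pp.~89--112.

\bibitem{grimm} \textsc{V.~Grimm and G.~R.~W. Quispel}, \emph{Geometric integration methods that preserve Lyapunov functions}, BIT, 45 (2005), pp.~709--723.

\bibitem{hlw} \textsc{E.~Hairer, C.~Lubich, and G.~Wanner}, \emph{Geometric Numerical Integration}, Springer, second~ed., 2006.

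\bibitem{hnw} \textsc{E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner}, \emph{Solving Ordinary Differential Equations I}, Springer, second~ed., 1993.

\bibitem{ks} \textsc{A.~Karsai and P.~Schulze}, \emph{A discrete gradient scheme for preserving QSR-dissipativity}, arXiv:2602.15445, 2026.

\bibitem{kotyczka} \textsc{P.~Kotyczka and L.~Lef\`evre}, \emph{Discrete-time port-Hamiltonian systems: a definition based on symplectic integration}, Systems Control Lett., 133 (2019), 104530.

\bibitem{laila} \textsc{D.~S. Laila, D.~Ne\v{s}i\'c, and A.~R. Teel}, \emph{Open- and closed-loop dissipation inequalities under sampling and controller emulation}, Eur. J. Control, 8 (2002), pp.~109--125.

\bibitem{lautwein} \textsc{L.~Lautwein, N.~Marheineke, H.~Noren Myhr, and K.~Sch\"afers}, \emph{Fourth-order energy-consistent average vector field discrete gradient methods for dissipative Hamiltonian systems}, arXiv:2609.24692, 2026.

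\bibitem{mqr} \textsc{R.~I. McLachlan, G.~R.~W. Quispel, and N.~Robidoux}, \emph{Geometric integration using discrete gradients}, Phil. Trans. R. Soc. Lond. A, 357 (1999), pp.~1021--1045.

\bibitem{norton} \textsc{R.~A. Norton and G.~R.~W. Quispel}, \emph{Discrete gradient methods for preserving a first integral of an ordinary differential equation}, Discrete Contin. Dyn. Syst., 34 (2014), pp.~1147--1170.

\bibitem{ranocha} \textsc{H.~Ranocha, M.~Sayyari, L.~Dalcin, M.~Parsani, and D.~I. Ketcheson}, \emph{Relaxation Runge--Kutta methods: fully discrete explicit entropy-stable schemes for the compressible Euler and Navier--Stokes equations}, SIAM J. Sci. Comput., 42 (2020), pp.~A612--A638.

\bibitem{spijker} \textsc{M.~N. Spijker}, \emph{Contractivity in the numerical solution of initial value problems}, Numer. Math., 42 (1983), pp.~271--290.

\bibitem{sunshu} \textsc{Z.~Sun and C.-W. Shu}, \emph{Enforcing strong stability of explicit Runge--Kutta methods with superviscosity}, arXiv:1912.11596, 2019.

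\bibitem{traub} \textsc{J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski}, \emph{Information-Based Complexity}, Academic Press, 1988.

\bibitem{tupper} \textsc{P.~F. Tupper}, \emph{A non-existence result for Hamiltonian integrators}, arXiv:math/0607641, 2006.

\bibitem{schaft} \textsc{A.~van~der Schaft}, \emph{$L_2$-Gain and Passivity Techniques in Nonlinear Control}, Springer, third~ed., 2017.

\bibitem{willems} \textsc{J.~C. Willems}, \emph{Dissipative dynamical systems part I: general theory}, Arch. Ration. Mech. Anal., 45 (1972), pp.~321--351.

\end{thebibliography}
\end{document}
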